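\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}

\noindent\textbf{A SHORT PROOF OF THE ASYMPTOTIC CRAM\'ER--RAO TYPE BOUND IN QUANTUM ESTIMATION}
\vskip4mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Matsumoto (2010) identified the optimal first order cost of asymptotically
unbiased estimators of a quantum state with the limit of the optimal costs of
locally unbiased ones. We give an elementary proof, valid in any separable
Hilbert space and under fewer assumptions. It uses no adaptive measurement: a
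majority of three tests chooses between two independent estimates. As
supplements, we attain the bound at all parameter values at once, and shorten
the proof of the corresponding theorem for semi-classical measurements.

\section*{\normalsize 1. INTRODUCTION}

Our aim is a simple proof of Theorem 1 of Matsumoto (2010), which reduces the
first order asymptotic theory of quantum state estimation to an optimization
over locally unbiased estimators.

The reduction goes back to Nagaoka (1989). Hayashi and Matsumoto (1998) and Gill
and Massar (2000) justified it by a two-step method, in which a preliminary
estimate selects the measurement applied to the remaining samples. Matsumoto
(2010) gave a version whose hypotheses can be checked on the model and allow
infinite dimension. Later attainability theorems, such as those of Yang,
Chiribella and Hayashi (2019) and Fujiwara and Yamagata (2022), rest on local
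asymptotic normality and concern other classes of estimators.

The hard part is to show that the \emph{derivative} of the bias tends to zero at
every point. Matsumoto's argument uses a family of locally unbiased estimators
indexed by the whole parameter space, a semicontinuity property of the optimal
cost, a Leibniz rule for conditional expectations under adaptive measurements,
and logarithmic derivatives.

Our proof needs none of these. We take one locally unbiased estimator at one
point $\theta_0$, test whether $\theta=\theta_0$, and return the preliminary
estimate if the test rejects. The test and the two estimates use disjoint
samples, so the mean is an explicit convex combination. The only troublesome
term is the derivative of the acceptance probability $p$. If the test is the
majority of three votes, each positive with probability $q$, then
$\partial p=6q(1-q)\,\partial q$, and the trivial bound on $\partial q$ is
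enough. The whole proof is in Subsections 3.1--3.3.

Switching estimators near a chosen point is Hodges' device (see Le Cam (1953)).
The closest quantum precedent is Section 5 of Hayashi (2011). There, for
one-parameter families of channels, a two-step estimator of this kind is
asymptotically unbiased and attains the Cram\'er--Rao bound at a prescribed
point. The majority of three is the error reduction of von Neumann (1956); here
it serves to control a derivative. Averaging over blocks and the truncation in
Lemma \ref{lem:trunc} are taken from Matsumoto (2010), but no result of that
paper is assumed.

The remainder is not needed for the main theorem. Subsection 3.4 gives one
sequence of estimators that is optimal at every point. Section 4 proves
Matsumoto's theorem on semi-classical measurements (his Theorem 9).

\section*{\normalsize 2. QUANTUM ESTIMATION THEORY}

\subsection*{\normalsize 2.1 STATES AND MEASUREMENTS}

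Let $\mathcal H$ be a separable Hilbert space, $\Theta\subset\R^m$ an open
convex set, and $\{\rho_\theta\}_{\theta\in\Theta}$ a family of density
operators on $\mathcal H$. A measurement on $n$ samples is described by a
positive operator valued measure (POVM) $M$ on $\mathcal H^{\otimes n}$, with
outcomes in a Euclidean space. We write
\[
P_\theta(\cdot)=\tr\rho_\theta^{\otimes n}M(\cdot),\qquad
\partial_iP_\theta(\cdot)=\tr\partial_i(\rho_\theta^{\otimes n})M(\cdot),\qquad
\partial_i=\partial/\partial\theta^i .
\]
For Hermitian trace class $\tau$, the signed measure $\tr\tau M(\cdot)$ has
total variation at most the trace norm $\|\tau\|_1$. Measurements on disjoint
groups of samples have independent outcomes.

\subsection*{\normalsize 2.2 ASYMPTOTIC AND LOCAL UNBIASEDNESS}

An \emph{estimator} is a measurement together with a measurable $\R^m$-valued
function $T$ of its outcome; we denote the pair by $T$. Its mean, covariance
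matrix and mean square error matrix are $\E_\theta T$, $\V_\theta[T]$ and
$\MSE_\theta[T]$. The matrix with columns $\partial_i\E_\theta T$ is
$B_\theta[T]$. A sequence $\{T_n\}$, with $T_n$ acting on $n$ samples, is
\emph{asymptotically unbiased} if
\begin{equation}\label{AU}
\E_\theta T_n\to\theta,\qquad B_\theta[T_n]\to I\qquad\text{for every }\theta\in\Theta .
\end{equation}
An estimator $T$ is \emph{locally unbiased at} $\theta_0$ if
\begin{equation}\label{LU}
\E_{\theta_0}T=\theta_0,\qquad B_{\theta_0}[T]=I .
\end{equation}
Errors are weighted by real symmetric matrices $G_\theta\ge0$, continuously
differentiable in $\theta$ and possibly singular. The trace on $\R^m$ is written
$\mathrm{Tr}$.

\section*{\normalsize 3. THE BASIC SETTING}

\subsection*{\normalsize 3.1 REGULARITY CONDITIONS AND MAIN THEOREM}

Table \ref{tab} lists the conditions of Matsumoto (2010). Condition (E) refers
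to a fixed family of operators with
\[
\pm\partial_i\rho_\theta\le\Diamond_{i,\theta},\qquad
\sup_{i,\theta}\tr\Diamond_{i,\theta}<\infty,\qquad
\Diamond^n_{i,\theta}:=\sum_{\kappa=1}^n
\rho_\theta^{\otimes(\kappa-1)}\otimes\Diamond_{i,\theta}\otimes\rho_\theta^{\otimes(n-\kappa)} .
\]
Matsumoto constructs one such family, and $|\partial_i\rho_\theta|$ is another.
Our proofs apply to any choice. We assume (M.1) throughout.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|lp{0.82\textwidth}|}\hline
(M.1) & $\theta\mapsto\rho_\theta$ is twice continuously differentiable in trace
norm, with $\|\partial_i\rho_\theta\|_1\le a_1$ and
$\|\partial_i\partial_j\rho_\theta\|_1\le a_1$.\\
(M.2) & $\partial_i\rho_\theta=\frac12(L_{\theta,i}\rho_\theta+\rho_\theta L_{\theta,i})$
for some Hermitian $L_{\theta,i}$ with $\tr\rho_\theta L_{\theta,i}^2<\infty$.\\
(M.3) & There is a sequence of preliminary estimators $\tilde T_n$ such that:\\
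\ (M.3.1) & it satisfies (\ref{AU}), and each $\tilde T_n$ satisfies (E);\\
\ (M.3.2) & $\E_\theta\|\tilde T_n-\theta\|^4\le D_\theta/n^2$, with $D_\theta<\infty$ for each $\theta$;\\
\ (M.3.3) & its measurement repeats one fixed measurement on each sample.\\ \hline\hline
(E) & $\sup_{i,\theta}\int\|T(\omega)-\theta\|\,\tr\Diamond^n_{i,\theta}M(\dd\omega)<\infty$
\ and \ $\sup_\theta\E_\theta\|T-\theta\|^2<\infty$.\\
(E$'$) & $T$ is bounded.\\ \hline
\end{tabular}
\caption{Conditions on the model, and on an estimator acting on $n$ samples.
The bounds in (E) and (E$'$) may depend on the estimator, hence on $n$.}\label{tab}
\end{table}

Fix $\theta_0\in\Theta$ and put $G=G_{\theta_0}$. The \emph{asymptotic quantum
Cram\'er--Rao type bound} is
\[
C^Q_{\theta_0}:=\inf\Bigl\{\limsup_{n\to\infty}n\Tr G\,\MSE_{\theta_0}[T_n]\ ;\
\{T_n\}\text{ satisfies (\ref{AU}), each }T_n\text{ satisfies (E)}\Bigr\}.
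\]
Since (\ref{AU}) is a condition on sequences, the infimum stands outside the
limit, as in Subsection 2.2 of Matsumoto (2010) and equation (30) of Hayashi and
Matsumoto (2004). The local quantities are
\begin{align*}
b_n&:=\inf\{\Tr G\,\V_{\theta_0}[T]\ ;\ T\text{ on $n$ samples, (\ref{LU}), (E$'$)}\},\\
e_n&:=\inf\{\Tr G\,\V_{\theta_0}[T]\ ;\ T\text{ on $n$ samples, (\ref{LU}), (E)}\},
\end{align*}
with $\inf\emptyset=\infty$. For unbounded $\Theta$, (E$'$) does not imply (E),
and we never use that implication.

\begin{theorem}\label{th:main}
Under (M.1), (M.3.1) and (M.3.2),
\[
C^Q_{\theta_0}=\lim_{n\to\infty}nb_n=\lim_{n\to\infty}ne_n=\inf_n nb_n<\infty .
\]
\end{theorem}

This contains Matsumoto's Theorem 1, which also assumes (M.2) and (M.3.3). We
first record three facts about condition (E). Let $T^{(\lambda)}$ equal $T$ where
$\|T\|\le\lambda$, and $0$ elsewhere.

\begin{lemma}\label{lem:diff}
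If $T$ satisfies (E) or (E$'$), then
$\partial_i\E_\theta T=\int T\,\dd(\partial_iP_\theta)$, and the integral
converges absolutely.
\end{lemma}

\begin{proof}
Let $Q_h$ be the law of the outcome when $\theta^i$ is increased by $h$. By
(M.1), $Q_h=Q_0+hQ'+h^2Q''+o(h^2)$ in total variation, where
$Q'=\partial_iP_\theta$ and $Q''$ is a finite signed measure. Since
$|Q'|\le\tr\Diamond^n_{i,\theta}M(\cdot)$, either hypothesis gives
$\int\|T\|\,\dd|Q'|<\infty$. It also gives a bound $\int\|T\|^2\dd Q_h\le K$ for
small $h$. Fix $s>0$ and put $\lambda=s/|h|$. As $h\to0$,
\[
\frac1h\int T^{(\lambda)}\dd(Q_h-Q_0)
=\int T^{(\lambda)}\dd Q'+\int hT^{(\lambda)}\dd Q''+o(1)\ \to\ \int T\,\dd Q'
\]
by dominated convergence, because $\|hT^{(\lambda)}\|\le s$ and
$hT^{(\lambda)}\to0$ pointwise. Since $\|T-T^{(\lambda)}\|\le\|T\|^2/\lambda$,
replacing $T^{(\lambda)}$ by $T$ changes the left side by at most $2K/s$. Let
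$s\to\infty$.
\end{proof}

\begin{lemma}\label{lem:trunc}
If $T$ on $n$ samples satisfies (E) or (E$'$), and $B=B_{\theta_0}[T]$ is
invertible, then $b_n\le\Tr G\,B^{-1}\V_{\theta_0}[T](B^{-1})^{\top}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:diff} and dominated convergence,
$B_{\theta_0}[T^{(\lambda)}]\to B$ and
$\V_{\theta_0}[T^{(\lambda)}]\to\V_{\theta_0}[T]$ as $\lambda\to\infty$. For
large $\lambda$, the estimator
$\theta_0+B_{\theta_0}[T^{(\lambda)}]^{-1}(T^{(\lambda)}-\E_{\theta_0}T^{(\lambda)})$
is bounded and satisfies (\ref{LU}). Its cost tends to the stated value.
\end{proof}

\begin{lemma}\label{lem:E}
Suppose the measurement of $T$ also produces estimators $X_1,\dots,X_s$, each
acting on some group of the samples and satisfying (E) there. If
$\min_j\|T-X_j\|$ is bounded, then $T$ satisfies (E).
\end{lemma}

\begin{proof}
We have $\|T-\theta\|\le\mathrm{const}+\sum_j\|X_j-\theta\|$. The partial trace
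of $\Diamond^n_{i,\theta}$ onto a group of $N$ samples is
$\Diamond^N_{i,\theta}+(n-N)(\tr\Diamond_{i,\theta})\rho_\theta^{\otimes N}$,
and its full trace is $n\,\tr\Diamond_{i,\theta}$. So both suprema in (E) are
finite for $T$.
\end{proof}

\subsection*{\normalsize 3.2 LOWER BOUND}

We show that
\begin{equation}\label{lower}
b_n\le e_n\quad\text{for all }n,\qquad \limsup_{n\to\infty}ne_n\le C^Q_{\theta_0}.
\end{equation}
The first inequality is Lemma \ref{lem:trunc} with $B=I$. Applied to
$\tilde T_k$ with $k$ large, the same lemma gives $b_k<\infty$. So there is a
bounded estimator $S$ on $k$ samples satisfying (\ref{LU}). Let $\bar S_r$ be the
average of $r$ runs of $S$ on disjoint groups of samples. It is bounded, has the
same mean as $S$, and has covariance $\V_\theta[S]/r$.

Let $\{T_n\}$ satisfy (\ref{AU}) and (E). Fix $0<\varepsilon<1/k$, and put
$r=\lceil\varepsilon n\rceil$ and $n'=n-kr$. For large $n$, run $T_{n'}$ and
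$\bar S_r$ on disjoint samples and set
\[
U_n:=\theta_0+(T_{n'}-\E_{\theta_0}T_{n'})+(I-B_{\theta_0}[T_{n'}])(\bar S_r-\theta_0).
\]
This estimator satisfies (\ref{LU}), and it satisfies (E) by Lemma \ref{lem:E}.
Its last term is independent of $T_{n'}$ and has covariance $o(1/n)$, by
(\ref{AU}). Hence $e_n\le\Tr G\,\MSE_{\theta_0}[T_{n'}]+o(1/n)$, and
\[
\limsup_n ne_n\le(1-k\varepsilon)^{-1}\limsup_n n\Tr G\,\MSE_{\theta_0}[T_n].
\]
Letting $\varepsilon\to0$ and taking the infimum over $\{T_n\}$ proves
(\ref{lower}).

\subsection*{\normalsize 3.3 ACHIEVABILITY}

Now let $k$ be arbitrary, and let $S$ be any bounded estimator on $k$ samples
satisfying (\ref{LU}). Put $N=\lceil\sqrt n\,\rceil$ and
$r=\lfloor(n-4N)/k\rfloor$. On disjoint samples, obtain $\bar S_r$ and four runs
$X_0,X_1,X_2,X_3$ of $\tilde T_N$. Define
\begin{equation}\label{vote}
T_n:=\begin{cases}
\bar S_r&\text{if at least two of $X_1,X_2,X_3$ lie within $N^{-1/8}$ of $\theta_0$},\\
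X_0&\text{otherwise}.
\end{cases}
\end{equation}
For the finitely many $n$ with $r<1$, put $T_n=\tilde T_n$.

\begin{lemma}\label{lem:vote}
The sequence (\ref{vote}) satisfies (E) and (\ref{AU}), and
$n\,\MSE_{\theta_0}[T_n]\to k\V_{\theta_0}[S]$.
\end{lemma}

\begin{proof}
In the first case of (\ref{vote}), $T_n$ is within $1+\sup\|S-\theta_0\|$ of
some $X_j$. So Lemma \ref{lem:E} gives (E).

Let $q(\theta)=P_\theta\{\|X_1-\theta_0\|\le N^{-1/8}\}$. The first case has
probability $p=3q^2-2q^3$. Markov's inequality and (M.3.2) give
\[
1-q(\theta_0)=O(N^{-3/2}),\qquad q(\theta)=O(N^{-2})\quad\text{for each }\theta\ne\theta_0 .
\]
For the second bound, note that for large $N$ the event defining $q$ forces
$\|X_1-\theta\|\ge\|\theta-\theta_0\|/2$. Also
$|\partial_iq|\le\|\partial_i(\rho_\theta^{\otimes N})\|_1\le Na_1$. Therefore
$p(\theta_0)\to1$, $p(\theta)\to0$ for $\theta\ne\theta_0$, and at every
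$\theta$
\[
\partial_ip=6q(1-q)\,\partial_iq=O(N^{-1/2}).
\]
By independence, $\E_\theta T_n=p\,\E_\theta S+(1-p)\,\E_\theta\tilde T_N$, and
so
\[
B_\theta[T_n]=p\,B_\theta[S]+(1-p)\,B_\theta[\tilde T_N]
+(\E_\theta S-\E_\theta\tilde T_N)(\nabla p)^{\top}.
\]
The last term tends to $0$. Thus (\ref{AU}) follows from (\ref{LU}) at
$\theta_0$, and from (M.3.1) at every other point. Finally,
\[
n\,\MSE_{\theta_0}[T_n]=p(\theta_0)\,\frac nr\,\V_{\theta_0}[S]
+n\,(1-p(\theta_0))\,\MSE_{\theta_0}[\tilde T_N].
\]
Here $n/r\to k$. The second term tends to $0$, because
$\MSE_{\theta_0}[\tilde T_N]$ is bounded and
$1-p(\theta_0)\le3(1-q(\theta_0))^2=O(n^{-3/2})$.
\end{proof}

Lemma \ref{lem:vote} gives $C^Q_{\theta_0}\le kb_k$ for every $k$. Together with
(\ref{lower}),
\[
C^Q_{\theta_0}\le nb_n\le ne_n\quad\text{for all }n,\qquad
\limsup_n ne_n\le C^Q_{\theta_0}.
\]
Since some $b_k$ is finite, Theorem \ref{th:main} is proved.

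\subsection*{\normalsize 3.4 On attaining the bound at all points at once}

The sequence (\ref{vote}) is asymptotically unbiased on all of $\Theta$, but it
is tuned to $\theta_0$, as the definition of $C^Q_{\theta_0}$ permits. This
dependence can be removed. For that purpose we return to Matsumoto's two-step
estimator, modified so that the second step chooses among finitely many
measurements.

\begin{theorem}\label{th:all}
Under (M.1--3), there is one sequence satisfying (\ref{AU}) and (E) such that
$\limsup_n n\Tr G_\theta\MSE_\theta[T_n]=C^Q_\theta$ for every $\theta\in\Theta$.
\end{theorem}

We use the standard information inequality (Holevo (1982), Section VI.2; see also
Braunstein and Caves (1994)): under (M.2), for any measurement on $N$ samples
and any real $f\in L^2(P_\theta)$,
\begin{equation}\label{SLD}
\Bigl(\int f\,\dd(\partial_iP_\theta)\Bigr)^2\le N\,(\tr\rho_\theta L_{\theta,i}^2)\,\E_\theta f^2 .
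\end{equation}

\begin{proof}
For a bounded estimator $S$ on $k$ samples and $x\in\Theta$, put
\[
S^x:=x+B_x[S]^{-1}(S-\E_xS),\qquad \phi_S(x):=k\Tr G_x\V_x[S^x],
\]
with $\phi_S(x)=\infty$ if $B_x[S]$ is singular. The estimator $S^x$ is locally
unbiased at $x$, and Theorem \ref{th:main} gives $C^Q_x=\inf_S\phi_S(x)$. For
each rational $t$ the sets $\{\phi_S<t\}$ are open, so countably many of them
have the same union. Hence there are bounded estimators $S_j$, on $k_j$ samples,
with $C^Q_x=\inf_j\phi_{S_j}(x)$ for all $x$.

Let $\lambda=\log n$ and $N=\lceil n^{3/4}\rceil$, with $n$ large. Call $j$
\emph{available} at $x$ if $x\in\Theta$, $\phi_{S_j}(x)<\infty$, and $j$, $k_j$
and $\sup\|S_j^x-x\|$ are all at most $\lambda$. First obtain $X=\tilde T_N$,
whose law we denote by $P_\theta$. If $X=x$ and no index is available, put
$T_n=x$. Otherwise take the first available $j$ minimizing $\phi_{S_j}(x)$, and
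let $T_n$ be the average of $\lfloor(n-N)/k_j\rfloor$ runs of $S_j^x$ on the
other samples. The choice of $j$ is Borel and takes finitely many values. Since
$\|T_n-X\|\le\lambda$, Lemma \ref{lem:E} gives (E). For the chosen $j$, write
\[
\beta(x,\theta):=\E_\theta S_j^x-\theta,\qquad
w(x,\theta):=k_j\Tr G_\theta\V_\theta[S_j^x],
\]
with $\beta=x-\theta$ and $w=0$ if no index is available.

Fix $\theta$ and $t>C^Q_\theta$. Some $\phi_{S_{j_0}}$ is less than $t$ on a
closed ball $U\subset\Theta$ centered at $\theta$. By compactness, $j_0$ is
available throughout $U$ for large $n$. For $x\in U$ we then have $w(x,x)<t$,
$\beta(x,x)=0$ and $\partial_i\beta(x,x)=0$, where derivatives act on the second
argument. By (M.1) and availability, uniformly for $x\in\R^m$ and second
argument in $U$,
\[
\partial_i\beta=O(\lambda^2),\qquad \partial_i\partial_{i'}\beta=O(\lambda^3),\qquad
w=O(\lambda^3),\qquad \partial_iw=O(\lambda^4).
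\]
Taylor's theorem gives, for $x\in U$ and some $A=O(\lambda^4)$ independent of $x$,
\begin{equation}\label{taylor}
\|\beta(x,\theta)\|\le A\|x-\theta\|^2,\quad
\|\partial_i\beta(x,\theta)\|\le A\|x-\theta\|,\quad
w(x,\theta)\le t+A\|x-\theta\| .
\end{equation}
After enlarging $A$ by a constant factor, these bounds also hold outside $U$,
since there $\|x-\theta\|$ is bounded below and
$\|\beta\|\le\|x-\theta\|+\lambda$. By (M.3.2),
$\E_\theta\|\beta(X,\theta)\|^2=O(A^2N^{-2})=o(1/n)$ and
$A\,\E_\theta\|X-\theta\|\to0$. Thus $\E_\theta T_n\to\theta$, and
\[
n\Tr G_\theta\MSE_\theta[T_n]\le\frac{n}{n-N-\lambda}\,\E_\theta w(X,\theta)
+n\|G_\theta\|\,\E_\theta\|\beta(X,\theta)\|^2\le t+o(1).
\]
It remains to differentiate
$\E_\theta T_n-\theta=\int\beta(x,\theta)P_\theta(\dd x)$. Split $\beta$ into
$x-\theta$ and a remainder. Lemma \ref{lem:diff} handles the first part. The
remainder and its first two derivatives are bounded uniformly in $x$, so the
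ordinary product rule handles it. This gives
\[
\partial_i(\E_\theta T_n-\theta)=\int\beta\,\dd(\partial_iP_\theta)+\int\partial_i\beta\,\dd P_\theta .
\]
Both terms are $O(AN^{-1/2})$ by (\ref{SLD}), (\ref{taylor}) and (M.3.2). So
(\ref{AU}) holds. As $t>C_\theta^Q$ was arbitrary, the upper limit of the cost is
at most $C^Q_\theta$, and it cannot be smaller by the definition of $C^Q_\theta$.
\end{proof}

\section*{\normalsize 4. SEMI-CLASSICAL MEASUREMENT}

\subsection*{\normalsize 4.1 DEFINITIONS AND THEOREM}

An \emph{instrument} $\mathsf N$ assigns to each Borel set $\Gamma\subset\R^l$ a
completely positive map $\mathsf N[\Gamma]$ of the trace class. It is strongly
countably additive, and $\mathsf N[\R^l]$ preserves the trace. A measurement on
$n$ samples is \emph{semi-classical} if it consists of finitely many steps, each
applying an instrument $\mathsf N^z$ to one prescribed sample. Here $z$ is the
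record of earlier outcomes, and $z\mapsto\mathsf N^z[\Gamma]\tau$ is measurable
for all $\Gamma$ and $\tau$. A sample may be measured many times.

Steps are composed by the usual rule. If the instrument $\mathsf M$ of the
earlier steps satisfies $\mathsf M[\Delta]\tau=\int_\Delta\tau_z\,\mu(\dd z)$,
then
\begin{equation}\label{compose}
(\mathsf{NM})[\Delta\times\Gamma]\,\tau=\int_\Delta\mathsf N^z[\Gamma]\,\tau_z\,\mu(\dd z).
\end{equation}
Let $C_{\theta_0}$ be defined like $C^Q_{\theta_0}$, with semi-classical
measurements only.

\begin{theorem}\label{th:semi}
Under (M.1--3), $C_{\theta_0}=b_1=e_1$.
\end{theorem}

When each sample is measured only once, the lower bound follows from the chain
rule for Fisher information (Hayashi and Matsumoto (1998); see also Proposition
1 of Conlon et al.\ (2022)). For repeated measurements, Matsumoto (2010)
decomposes the estimator round by round and then perturbs non-faithful states.
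We use instead the product form of the likelihood, as Gill and Massar (2000) did
for separable measurements in finite dimension. The final passage to one sample,
through dummy samples and a random position, is Matsumoto's.

\subsection*{\normalsize 4.2 PRODUCT FORM OF ADAPTIVE MEASUREMENT}

We use the following Radon--Nikodym theorem (Diestel and Uhl (1977), Sections
III.3 and V.2). Let $F$ be a countably additive measure on $\R^l$ with values in
a separable dual Banach space, such as the trace class. Suppose
$\|F(\Gamma)\|\le\nu(\Gamma)$ for a finite measure $\nu$. Then, as $\Gamma$
shrinks through the dyadic cubes containing $y$, the ratios
$F(\Gamma)/\nu(\Gamma)$ converge in norm for $\nu$-almost all $y$, and the limit
is a density of $F$.

\begin{lemma}\label{lem:prod}
Let $\mathsf M$ be semi-classical, and let $W$ be a finite dimensional real space
of Hermitian trace class operators on $\mathcal H$. There are a finite measure
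$\mu$ and positivity preserving linear maps $A_1^z,\dots,A_n^z$ from $W$ to the
Hermitian trace class, bounded and measurable in $z$, such that
\[
\mathsf M[\Delta](\tau_1\otimes\dots\otimes\tau_n)
=\int_\Delta A^z_1\tau_1\otimes\dots\otimes A^z_n\tau_n\ \mu(\dd z)
\qquad(\tau_1,\dots,\tau_n\in W).
\]
\end{lemma}

\begin{proof}
We use induction on the number of steps, starting with a point mass and the
inclusion maps. Suppose the next step applies $\mathsf N^z$ to sample $\kappa$.
Put $\nu^z(\Gamma)=\sum_\tau\tr\mathsf N^z[\Gamma]\,|A^z_\kappa\tau|$, summing
over a basis of $W$. This is a bounded measurable kernel, and
$\|\mathsf N^z[\Gamma]A_\kappa^z\tau\|_1\le\nu^z(\Gamma)$ for each basis element
$\tau$. Let $A_\kappa^{z,y}$ be the limit of
$\mathsf N^z[\Gamma]A^z_\kappa/\nu^z(\Gamma)$ along the dyadic cubes containing
$y$, and $0$ where this is undefined. These maps are linear, positivity
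preserving, bounded and jointly measurable. For each $z$ they form a density of
$\mathsf N^z[\cdot]A^z_\kappa$ with respect to $\nu^z$. Keep the other maps, and
replace $\mu$ by $\mu(\dd z)\nu^z(\dd y)$. By (\ref{compose}) the formula holds
on rectangles, hence on all Borel sets.
\end{proof}

\subsection*{\normalsize 4.3 PROOF OF THEOREM \ref{th:semi}}

Subsections 3.1--3.3 only run given measurements on disjoint samples and process
the data. These operations preserve semi-classical measurements, and
$\tilde T_n$ is semi-classical by (M.3.3). The same proof therefore gives
$C_{\theta_0}=\inf_n nb_n^{\mathrm{sc}}$, where $b_n^{\mathrm{sc}}$ is $b_n$
restricted to semi-classical measurements. Since $b_1^{\mathrm{sc}}=b_1\le e_1$,
it remains to show $b_1\le nb_n^{\mathrm{sc}}$ and $e_1\le b_1$. Everything below
is evaluated at $\theta_0$, which we omit from the notation.

\medskip\noindent\emph{Proof of $b_1\le nb_n^{\mathrm{sc}}$.}
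Let $T$ be a bounded semi-classical estimator on $n$ samples satisfying
(\ref{LU}), with instrument $\mathsf M$. By (M.2), $K_i=L_i\rho^{1/2}$ is
Hilbert--Schmidt. With $\sigma_i=K_iK_i^*$,
\begin{equation}\label{pos}
\rho+2t\,\partial_i\rho+t^2\sigma_i=(\rho^{1/2}+tK_i)(\rho^{1/2}+tK_i)^*\ge0\qquad(t\in\R).
\end{equation}
Apply Lemma \ref{lem:prod} to the span of $\rho$, the $\partial_i\rho$ and the
$\sigma_i$. Let $p_\kappa(z)$, $d_{\kappa i}(z)$ and $s_{\kappa i}(z)$ be the
traces of their images under $A_\kappa^z$. By (\ref{pos}),
$d_{\kappa i}^2\le p_\kappa s_{\kappa i}$. So we can write
$d_{\kappa i}=\ell_{\kappa i}\,p_\kappa$, with
$\ell_{\kappa i}^2\,p_\kappa\le s_{\kappa i}$.

The law of the record is $P=(\prod_\kappa p_\kappa)\mu$. Replacing the
$\kappa$-th input $\rho$ by $\partial_i\rho$ multiplies this density by
$\ell_{\kappa i}$. The total mass is always the product of the traces of the
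inputs, and $\tr\partial_i\rho=0$. Hence
\[
\E\,\ell_{\kappa i}^2\le\tr\sigma_i<\infty,\qquad \E\,\ell_{\kappa i}=0,\qquad
\E\,\ell_{\kappa i}\ell_{\kappa'j}=0\quad(\kappa\ne\kappa').
\]
Put $\ell_\kappa=(\ell_{\kappa i})_{i=1}^m$, $\ell=\sum_\kappa\ell_\kappa$ and
$J=\E\,\ell\ell^\top=\sum_\kappa\E\,\ell_\kappa\ell_\kappa^\top$. Condition
(\ref{LU}) gives $\E(T-\theta_0)\ell^\top=I$. So $J$ is invertible, and
\[
\V[T]-J^{-1}=\V[T-J^{-1}\ell]\ge0 .
\]
Given a single unknown sample, place it at a uniformly random position $\kappa$,
fill the other positions with the known state $\rho=\rho_{\theta_0}$, and apply
$\mathsf M$. This is a measurement on one sample, with outcome $(\kappa,z)$. The
outcome law is $P(\dd z)/n$, and its $i$-th derivative is
$\ell_{\kappa i}(z)P(\dd z)/n$. For $Y(\kappa,z)=\ell_\kappa(z)$, both
$B[Y^{(\lambda)}]$ and $\V[Y^{(\lambda)}]$ therefore tend to $J/n$ as
$\lambda\to\infty$. Lemma \ref{lem:trunc}, applied to $Y^{(\lambda)}$, gives in
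the limit $b_1\le n\Tr GJ^{-1}\le n\Tr G\,\V[T]$.

\medskip\noindent\emph{Proof of $e_1\le b_1$.}
For bounded $\Theta$ this is immediate, since (E$'$) then implies (E). In
general, let $S$ be a bounded estimator on one sample satisfying (\ref{LU}), with
POVM $M$. Let $X=\tilde T_1$, with POVM $\tilde M$, and put
$R=\tilde M\{\|X\|\le\lambda\}^{1/2}$. Form a POVM with two branches:
$RM(\cdot)R$, and the restriction of $\tilde M$ to $\{\|X\|>\lambda\}$. Let
$(S',X')$ equal $(S,0)$ on the first branch and $(0,X)$ on the second.

Let $\lambda\to\infty$. Then $R$ tends strongly to the identity, so
$R\tau R\to\tau$ in trace norm for every trace class $\tau$. Hence $B[S']\to I$
and $\V[S']\to\V[S]$. The statistic $X'$ induces the same POVM on $\R^m$ as
$X-X^{(\lambda)}$. So $\E\|X'\|^2\to0$, $B[X']\to0$ by Lemma \ref{lem:diff}, and
$X'$ satisfies (E) by Lemma \ref{lem:E}. After adding a constant to fix its mean,
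\[
X'+(I-B[X'])\,B[S']^{-1}S'
\]
satisfies (\ref{LU}). It satisfies (E) by Lemma \ref{lem:E}, and its covariance
tends to $\V[S]$. Thus $e_1\le b_1$, and Theorem \ref{th:semi} is proved.

\vskip5mm
\noindent\textbf{BIBLIOGRAPHY}
\vskip2mm
{\parindent0pt\parskip1mm

Braunstein, S. L. and Caves, C. M., ``Statistical distance and the geometry of
quantum states,'' Phys. Rev. Lett. 72, 3439--3443 (1994).

Conlon, L. O., Suzuki, J., Lam, P. K. and Assad, S. M., ``The gap persistence
theorem for quantum multiparameter estimation,'' arXiv:2208.07386 (2022).

Diestel, J. and Uhl, J. J., \emph{Vector Measures}, American Mathematical
Society, Providence (1977).

Fujiwara, A. and Yamagata, K., ``Efficiency of estimators for locally
asymptotically normal quantum statistical models,'' arXiv:2209.00832 (2022).

Gill, R. D. and Massar, S., ``State estimation for large ensembles,'' Phys. Rev.
A 61, 042312 (2000).

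Hayashi, M., ``Comparison between the Cramer-Rao and the mini-max approaches in
quantum channel estimation,'' Commun. Math. Phys. 304, 689--709 (2011);
arXiv:1003.4575.

Hayashi, M. and Matsumoto, K., ``Statistical model with measurement degree of
freedom and quantum physics,'' RIMS Kokyuroku 1055, 96--110 (1998).

Hayashi, M. and Matsumoto, K., ``Asymptotic performance of optimal state
estimation in quantum two level system,'' arXiv:quant-ph/0411073 (2004).

Holevo, A. S., \emph{Probabilistic and Statistical Aspects of Quantum Theory},
North-Holland, Amsterdam (1982).

Le Cam, L., ``On some asymptotic properties of maximum likelihood estimates and
related Bayes' estimates,'' Univ. California Publ. Statist. 1, 277--330 (1953).

Matsumoto, K., ``On the first order asymptotic theory of quantum estimation,''
arXiv:1005.4759 (2010).

Nagaoka, H., ``A new approach to Cram\'er-Rao bounds for quantum state
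estimation,'' IEICE Technical Report IT89-42, 9--14 (1989).

von Neumann, J., ``Probabilistic logics and the synthesis of reliable organisms
from unreliable components,'' in \emph{Automata Studies}, Princeton University
Press, 43--98 (1956).

Yang, Y., Chiribella, G. and Hayashi, M., ``Attaining the ultimate precision
limit in quantum state estimation,'' Commun. Math. Phys. 368, 223--293 (2019);
arXiv:1802.07587.

}
\end{document}
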